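# A Short Proof That Symbolic Automata Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automata label their transitions with predicates and can thus read characters from an infinite alphabet. The main theorem of Drews and D'Antoni on learning these automata bounds the number of equivalence queries by a polynomial in the sum, over all states, of the cost of learning the outgoing predicates. We give a short, self-contained proof in which the bound is the sum itself. We first describe a learner that stores one character per equivalence query. We then show that it stops storing characters at a state once the predicates of that state are right. Finally, we prove the same bound for the original algorithm $\Lambda^*$ under an assumption implicit in the theorem, and show that $\Lambda^*$, unlike our learner, needs that assumption.

## 1 Introduction

Angluin's algorithm $L^*$ learns a finite automaton from membership and equivalence queries [1]. It tries every character at every state, which is impossible for a symbolic finite automaton (s-FA) over an infinite alphabet. The algorithm $\Lambda^*$ of Drews and D'Antoni [5] tries only a few characters and lets a *partitioning function* turn them into predicates.

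Their main theorem [5, Theorem 3] states that an s-FA with state set $Q$ can be learned with a number of equivalence queries polynomial in
$$\sum_{q\in Q}s_{g_q}(c_q).$$
Here $c_q$ is the partition formed by the predicates leaving $q$, the *projection* $g_q$ describes the evidence that the oracle supplies at $q$, and $s_{g_q}(c_q)$ is the amount of that evidence needed to find $c_q$.

Existing analyses of this problem involve a good deal of bookkeeping. They maintain an observation table and prove that conjectures agree with it [5, 7], or they coordinate and restart predicate learners, one for each pair of states [2].

Our proof needs neither. We use two standard tools, a classification tree and a breakpoint in the counterexample, and we prove what we need about both. Each state keeps a set of characters, grouped by where the tree sends them. The proof rests on one observation: *whenever this grouping changes, it separates two characters that the current predicates put together*. The predicates were therefore still wrong, and every stored character counts toward the cost of learning them.

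Our contributions are the following:

- A learner with two update rules, whose $k$-th conjecture is built from exactly $k$ stored characters (§ 3).
- A proof of the theorem from one lemma, with a linear bound, for every Boolean algebra, partitioning function, and oracle (§ 4).
- The same bound for $\Lambda^*$ whenever its projections exist, and a run in which they do not exist and $\Lambda^*$ never halts (§ 4.1). The main proof does not depend on this part.

## 2 Preliminaries

We work in the setting of [5]. An *effective Boolean algebra* $\mathcal A$ has a domain $\mathfrak D$ of *characters* and a set of predicates that contains $\bot$ and $\top$ and is closed under the Boolean connectives. A predicate $\varphi$ denotes a set $[\![\varphi]\!]\subseteq\mathfrak D$, and the connectives denote the corresponding set operations. We fix a character $a_0\in\mathfrak D$.

A *partition* is a finite list of predicates whose denotations are disjoint and cover $\mathfrak D$. The nonempty denotations are its *blocks*. We identify partitions that have the same blocks.

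**Definition 1 (Symbolic Finite Automaton).** *An s-FA over $\mathcal A$ has a finite set $Q$ of states, an initial state, a set of final states, and finitely many transitions $(q,\varphi,q')$, where the predicate $\varphi$ is called the* guard. *Such a transition allows the* move *$q\xrightarrow{a}q'$ for each $a\in[\![\varphi]\!]$. A word is accepted if its moves lead from the initial state to a final state.*

As in [5], all s-FAs are deterministic and complete. Overlapping guards at a state thus have the same destination, and we merge them. The guards leaving $q$ then form a partition $c_q$.

Fix a *target* s-FA $M$, not necessarily minimal. Let $\delta(u)$ be the state it reaches on the word $u$. Let $f(u)$ be $1$ if $M$ accepts $u$ and $0$ otherwise. A learner sees $M$ only through an *oracle*. A *membership query* returns a value of $f$. An *equivalence query* submits an s-FA, and the oracle either confirms that it has the same language as $M$ or returns a word that it misclassifies.

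Below, a *list* is a finite sequence of disjoint finite sets of characters. Its *size* is the total number of characters in it.

**Definition 2 (Partitioning Function).** *A partitioning function $P$ maps each list $\ell_1\dots\ell_k$ to a partition $\varphi_1\dots\varphi_k$ with $\ell_i\subseteq[\![\varphi_i]\!]$ for all $i$.*

*Example 1 (Intervals).* Let the predicates be finite unions of intervals of $\mathbb N$. One partitioning function puts each number with the largest listed number not above it, or with the first set if there is none. It maps $[\{0,101\},\{51\}]$ to $[0,51)\cup[101,\infty),\ [51,101)$.

## 3 Learning Algorithm

The learner keeps a set of words that serve as states, a rule that assigns a state to every word, and a few sample characters at each state.

### 3.1 Classifiers

**Definition 3 (Classifier).** *Let $S$ be a finite set of words containing the empty word $\epsilon$. A* classifier *is a map $\kappa:\mathfrak D^*\to S$ such that $\kappa(s)=s$ for all $s\in S$, and $\kappa(u)$ depends only on $\delta(u)$.*

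It follows that distinct words of $S$ reach distinct states of $M$. The constant map onto $\{\epsilon\}$ is a classifier.

Suppose that $\kappa(r)=t$ but $f(rv)\ne f(tv)$ for some word $v$. Then $r\neq\kappa(r)$, so $r\notin S$. The operation $\mathit{split}(t,r,v)$ adds $r$ to $S$ and replaces $\kappa$ with
$$\kappa'(u)=\begin{cases}r&\text{if }\kappa(u)=t\text{ and }f(uv)=f(rv),\\ \kappa(u)&\text{otherwise.}\end{cases}$$
This is again a classifier: it fixes $r$ and every old word of $S$, and its test depends only on $\delta(u)$. Since $r$ is a new value, words separated by $\kappa$ remain separated by $\kappa'$. The learner evaluates its classifier by replaying the splits, with at most one membership query for each.

### 3.2 Separating Predicates

Each $s\in S$ has a finite set $D_s\subseteq\mathfrak D$ of *samples*, initially $\{a_0\}$. Group the characters $a\in D_s$ by the value of $\kappa(sa)$. The nonempty groups, ordered by their oldest members, form a list $L_s=\ell_1\dots\ell_k$.

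The *conjecture* $H$ has state set $S$, initial state $\epsilon$, and final states $\{s\in S\mid f(s)=1\}$. If $P(L_s)=\varphi_1\dots\varphi_k$, the transitions leaving $s$ are
$$(s,\varphi_i,\kappa(sb)),\qquad\text{where } b\in\ell_i .$$
Thus $H$ is deterministic and complete, and it has the move $s\xrightarrow{a}\kappa(sa)$ for every $a\in D_s$.

### 3.3 Algorithm Description

Let $w=a_1\dots a_m$ be a counterexample to $H$, and let $\epsilon=s_0,s_1,\dots,s_m$ be the run of $H$ on $w$. Consider the bits $f(s_i\,a_{i+1}\dots a_m)$ for $0\le i\le m$. The first is the answer of $M$ on $w$ and the last is the answer of $H$, so two consecutive bits differ. This gives a *breakpoint* $(s,a,t,v)$, namely a move $s\xrightarrow{a}t$ of $H$ and a word $v$ with
$$f(sav)\ne f(tv).$$

**Algorithm 1** The learner

```
S ← {ε};  κ ← the constant map;  D_ε ← {a₀}
while the oracle returns a counterexample to the conjecture H do
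    find a breakpoint (s, a, t, v)
    if κ(sa) ≠ t then
        add a to D_s
    else
        split(t, sa, v);  D_sa ← {a₀}
return H
```

In the first branch $a$ is a new sample, since otherwise $H$ would move from $s$ to $\kappa(sa)$ on $a$. The second branch creates one state with one sample. Hence
$$\sum_{s\in S}|D_s|=k\quad\text{at the $k$-th equivalence query.}\tag{1}$$

### 3.4 Worked Example

We take the target of [5, § 3.4]: a word over $\mathbb N$ is accepted when each of its characters in $[51,101)$ is directly followed by two characters in $[0,21)$. With $a_0=0$ and $P$ as in Example 1, one run is the following.

| Query | Counterexample | $(s,a,t,v)$ | $\kappa(sa)$ | Update |
|---|---|---|---|---|
| 1 | $51$ | $(\epsilon,51,\epsilon,\epsilon)$ | $\epsilon$ | new state $x=51$ |
| 2 | $51$ | $(\epsilon,51,\epsilon,\epsilon)$ | $x$ | add $51$ to $D_\epsilon$ |
| 3 | $101$ | $(\epsilon,101,x,\epsilon)$ | $\epsilon$ | add $101$ to $D_\epsilon$ |
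| 4 | $51\cdot0\cdot0$ | $(x,0,x,0)$ | $x$ | new state $y=51\cdot0$ |
| 5 | $51\cdot21\cdot0$ | $(x,21,y,0)$ | $x$ | add $21$ to $D_x$ |
| 6 | $51\cdot0\cdot21$ | $(y,21,\epsilon,\epsilon)$ | $x$ | add $21$ to $D_y$ |
| 7 | $51\cdot21\cdot0\cdot0$ | $(x,21,x,0\cdot0)$ | $x$ | new state $z=51\cdot21$ |

The last split redirects the moves on $21$ from both $x$ and $y$ to the sink $z$, without changing $L_x$ or $L_y$. The eighth conjecture is correct, and it uses $3+2+2+1=8$ samples.

## 4 Learnability

We first recall how [5] measures the cost of learning one partition. A list *separates* two characters if they lie in different sets of the list. It is *consistent* with a partition $c$ if it separates no two characters of the same block of $c$.

**Definition 4 (Generator).** *Let $L=\ell_1\dots\ell_k$ and $P(L)=\varphi_1\dots\varphi_k$. A step from $L$ to a list $L'$ is* legal *if*

- *(i) every character of $L$ occurs in $L'$;*
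- *(ii) characters separated by $L$ are separated by $L'$; and*
- *(iii) $L'$ has more sets than $L$, or some $\ell_j$ has gained a character outside $[\![\varphi_j]\!]$.*

*A* generator *$g$ maps each triple $(L,P(L),c)$, with $L$ consistent with $c$, to a legal successor of $L$ that is consistent with $c$.*

For a target partition $c$, the generator *provides* the lists $L_0=[\emptyset]$ and $L_{j+1}=g(L_j,P(L_j),c)$, up to and including the first one with $P(L_j)=c$.

**Definition 5 ($s_g$-learnability).** *Let $s_g(c)$ be the least positive integer that bounds the size of this last list, or $\infty$ if there is no last list. The pair $(\mathcal A,P)$ is* $s_g$-learnable *if $s_g(c)$ is finite for all $c$.*[^1]

By (i), every list provided for $c$ has size at most $s_g(c)$.

**Definition 6 (Projection).** *Fix a run of the learner, and let $q=\delta(s)$ with $s\in S$. A* projection *of the oracle onto $q$ is a generator whose lists for $c_q$ begin with the successive values of $L_s$. The initial value $[\{a_0\}]$ stands for $L_0=[\emptyset]$, as $P$ maps both to $[\top]$. If no word of $S$ ever reaches $q$, every generator is a projection onto $q$.*

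**Lemma 1 (Projection).** *Let $s\in S$ and $c=c_{\delta(s)}$. The list $L_s$ is always consistent with $c$. Whenever it changes from $L$ to $L'$, the step is legal and $P(L)\ne c$.*

*Proof.* If $a$ and $b$ lie in the same block of $c$, then $\delta(sa)=\delta(sb)$, so $\kappa(sa)=\kappa(sb)$. This proves consistency. Conditions (i) and (ii) hold because samples are never removed and words separated by the classifier stay separated.

Write $L=\ell_1\dots\ell_k$ and $P(L)=\varphi_1\dots\varphi_k$. The list can change in two ways.

- *A sample $a$ is added.* Take $i$ with $a\in[\![\varphi_i]\!]$, and take $b\in\ell_i$. The conjecture moves from $s$ to $t=\kappa(sb)$ on $a$, and the algorithm found that $\kappa(sa)\ne t$. So $a$ either starts a new set or joins some $\ell_j$ with $j\ne i$, in which case $a\notin[\![\varphi_j]\!]$.
- *A split separates two members $a,b$ of some $\ell_i$.* Then the number of sets grows.

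In both cases (iii) holds, and $L'$ separates two characters $a,b$ of the block $[\![\varphi_i]\!]$. Since $L'$ is consistent with $c$, this is not a block of $c$. Hence $P(L)\ne c$. ∎

**Theorem 1 (s-FA Learnability).** *Let $M$ be an s-FA over $\mathcal A$ with state set $Q$, and let $P$ be any partitioning function. In every run of Algorithm 1, the oracle has a projection $g_q$ onto each $q\in Q$. For any choice of these projections, the number of equivalence queries is at most*
$$\sum_{q\in Q}s_{g_q}(c_q).$$
*In particular, if $(\mathcal A,P)$ is $s_{g_q}$-learnable for each $q$, the algorithm halts with an s-FA equivalent to $M$.*

*Proof.* Let $s\in S$ and $q=\delta(s)$. The list $L_s$ never returns to an earlier value, since it only gains characters and sets. We may therefore set $g_q(L,P(L),c_q)=L'$ for each change from $L$ to $L'$, and copy all other values from any generator. By Lemma 1 these steps are legal and consistent with $c_q$. The first step produces two sets, so it is also legal from $[\emptyset]$. Again by Lemma 1, no change occurs once $P(L_s)=c_q$. Thus $g_q$ provides every value of $L_s$ and is a projection.

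For any projection $g_q$, Definitions 5 and 6 give $|D_s|\le s_{g_q}(c_q)$ at all times. Since $\delta$ is injective on $S$, equation (1) shows that at the $k$-th equivalence query
$$k=\sum_{s\in S}|D_s|\le\sum_{q\in Q}s_{g_q}(c_q).\qquad∎$$

The learner also asks few membership queries. Suppose that it asks $N$ equivalence queries and that counterexamples have length at most $m$. Binary search finds each breakpoint. The classifier is evaluated on at most $2N$ words, and with caching each costs fewer than $|Q|$ queries over the whole run. The total is $O(N(|Q|+\log m))$.

### 4.1 The Original Algorithm

Projections depend on the learner, so one may also read [5, Theorem 3] as a statement about $\Lambda^*$ itself. That reading presupposes that the lists built by $\Lambda^*$ come from generators. We prove the bound under this assumption, and then show that the assumption can fail.

The algorithm $\Lambda^*$ keeps a finite prefix-closed set $U$ of words (written $S\cup R$ in [5]), a set $S\subseteq U$ of states, and a finite set $E$ of suffixes. These sets contain $\epsilon$ and only grow, and each $s\in S$ has a one-character extension in $U$. The *row* of $u$ is $(f(ue))_{e\in E}$. Before each conjecture, the sets are enlarged until the following hold:

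- every $u\in U$ has the same row as exactly one word $\bar u\in S$;
- the *evidence moves* $\bar u\xrightarrow{a}\overline{ua}$, for $ua\in U$, are deterministic; and
- $S\cdot E\subseteq U$.

This process ends, because each word added to $S$ reaches a new state of $M$, and each suffix added to $E$ distinguishes a new pair of states of $M$.

The list at $s$ has one set for each $t\in S$, holding the characters of the evidence moves from $s$ to $t$. Applying $P$ gives the guards of the conjecture, whose initial and final states are as in § 3.2. A counterexample is added to $U$ together with its prefixes.

Call a list at $s$ a *correction* if it contains a new character whose evidence move is not a move of the previous conjecture. We need projections only in the following weak sense, which holds in particular if a generator provides all the lists at $s$.

**Theorem 2 (Bound for $\Lambda^*$).** *Consider a run of $\Lambda^*$ and generators $g_q$ for $q\in Q$. Suppose that for each $s\in S$, with $q=\delta(s)$, no character ever leaves the list at $s$, and every correction at $s$ is provided by $g_q$ for $c_q$. Then the run has at most $\sum_{q\in Q}s_{g_q}(c_q)$ equivalence queries.*

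*Proof.* Suppose that a counterexample $w$ to $H$ is processed without enlarging $S$. Each old word $u$ keeps its representative $\bar u$, which the old suffixes already determine. So all old evidence moves remain.

By induction on prefixes, evidence moves now lead on $w$ from $\epsilon$ to $\bar w$. As $f(\bar w)=f(w)$ and $H$ misclassifies $w$, some move $s\xrightarrow{a}t$ on this path is not a move of $H$. The character $a$ is new at $s$: otherwise, by determinism, this would be an old evidence move and hence a move of $H$. So the new list at $s$ is a correction.

The list at $s$ starts nonempty, so its $j$-th correction has size at least $j+1$. There are thus at most $s_{g_q}(c_q)-1$ corrections at $s$. We have shown that every query after the first follows a new state or a correction. The number of queries is therefore at most
$$1+(|S|-1)+\sum_{s\in S}\bigl(s_{g_{\delta(s)}}(c_{\delta(s)})-1\bigr)\le\sum_{q\in Q}s_{g_q}(c_q),$$
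where we use that words with different rows reach different states of $M$. ∎

*Example 2 (A Run Without Projections).* Let $M$ accept the words over $\mathbb N$ of length at least two. It has three states and all its guards are $\top$, so the sum equals $3$ for all generators and all $P$. Algorithm 1 thus learns $M$ with at most three equivalence queries.

Run $\Lambda^*$ with $0$ as its arbitrary character, so that it starts from $S=E=\{\epsilon\}$ and $U=\{\epsilon,0\}$. Answer the first conjecture with $1\cdot2$. This gives
$$S=\{\epsilon,\ 1\cdot2\},\qquad U=\{\epsilon,\ 0,\ 1,\ 1\cdot2,\ 1\cdot2\cdot0\},\qquad E=\{\epsilon\}.$$
For each later conjecture, choose distinct characters $a,b$ that occur nowhere in $U$. If the conjecture accepts the word $a$ or the word $b$, return that word. Otherwise both characters loop at $\epsilon$, the only rejecting state, and we return $ab$.

Both possible rows already occur in $S$, and each fresh character labels only one evidence move. The three conditions above therefore continue to hold. So $S$ and $E$ never grow, and $\Lambda^*$ never halts.

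In this run the list at $\epsilon$ separates $1$ from $2$, which is inconsistent with the partition $[\top]$. The cause is that $\Lambda^*$ pools evidence from the words $\epsilon$ and $1$, which reach different states of $M$. Algorithm 1 tests every sample of $D_s$ after the same word $s$, and this is why Lemma 1 holds.

## 5 Related Work

**Variants of $L^*$.** Our classifier is the classification tree of Kearns and Vazirani [9], written as a function. The breakpoint argument and its binary search are due to Rivest and Schapire [11].

**Learning over large alphabets.** The idea that a counterexample reveals either a new state or a new representative character is not ours. It underlies the alphabet refinement of Howar et al. [6] and its state-local form by Isberner et al. [8]. Mens and Maler [10] count these two kinds of counterexample for intervals, assuming that the oracle returns minimal ones. Argyros et al. [3] combine the idea with a guard generator, under a uniform bound on the cost of learning guards. Partitioning functions as used here, generators, and the statement of the theorem come from Drews and D'Antoni [5].

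The closest algorithm to ours is $\mathit{MAT}^*$ of Argyros and D'Antoni [2], which also uses a tree and a breakpoint to choose between correcting a guard and splitting a state. It runs a predicate learner for each pair of states, repairs guards that overlap or leave gaps, and restarts learners after a split. Its bound is $O(|Q|^3)$ times the cost of learning one predicate (see [4, Table 1]). Our proof needs no repairs, because $P$ returns a partition. It needs no restarts, because by Lemma 1 a split either leaves a list alone or is itself a legal step. The predicate learners of $\mathit{MAT}^*$ may ask their own membership queries, a setting that we do not treat.

Irie et al. [7] extend $\Lambda^*$ to symbolic Mealy automata and already obtain a bound linear in the number of states. They keep the observation table, add a further closure condition, and track a global set of essential characters. They also require $P$ to be stable, meaning that its output does not change when correctly placed characters are added. Theorem 1 uses none of these. Their bound is stated in terms of the essential characters, and we do not claim to improve it.

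[^1]: In [5], $s_g$ may be any upper bound on this size, so taking the least one only strengthens the theorem. So does identifying partitions with the same blocks. Positivity charges each state for the one character that [5, Definition 3] also requires of it. Some such convention is necessary. Otherwise every s-FA whose guards are all $\top$ would have cost $0$, yet no fixed number of equivalence queries learns all of these: an oracle can always alter the target at a length beyond that of every word seen so far.
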